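# The Optimal Spectral Norm Bound for One-Pass Modified Cholesky Factorization in a Prescribed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gerschgorin strategy of Schnabel and Eskow makes a symmetric matrix $A$ positive semi-definite by adding a diagonal matrix $E$, and it needs no advance knowledge of the later columns of $A$. The resulting $\|E\|_2$ can be about $\sqrt n\,\|A\|_2$. We determine how far this factor can be reduced when the pivot order is prescribed and, as in that strategy, positive definite matrices may be perturbed. The best factor valid for all $n$ is an explicit constant $c_*\approx2.572$, given by an entropy integral. It is attained by taking $E_{jj}$ to be $c_*$ times the spectral norm of the first $j$ columns of $A$. No one-pass method has a smaller constant, even in expectation, and even if it looks $o(n)$ columns ahead and knows the magnitudes of all the elements. For negative semi-definite matrices, with no such extra information, the best constant is 2. A randomized version that looks $n/\log n$ columns ahead comes within any fixed margin of $c_*$ at an extra cost of $O(n^2\log^2n)$ operations.

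## 1. Introduction

A modified Cholesky algorithm takes a symmetric matrix $A\in R^{n\times n}$ and factors $A+E$, choosing the non-negative diagonal matrix $E$ as the elimination proceeds. Such algorithms originate with Gill and Murray [1974] and Gill, Murray, and Wright [1981], and are a standard way to obtain descent directions from indefinite Hessians. Schnabel and Eskow [1988] (hereafter SE88) based the choice of $E$ on Gerschgorin bounds. For matrices with bounded elements, their algorithm lowered the a priori bound on $E$ from order $n^2$ to order $n$. Later algorithms include those of Cheng and Higham [1998], Schnabel and Eskow [1999], and Fang and O'Leary [2008]. The best a priori bounds in the catalog of Fang and O'Leary are still of order $n$, although a matrix with elements $\pm1$ may have spectral norm as small as $\sqrt n$.

The Gerschgorin strategy has a second virtue. Without pivoting, it fixes each element of $E$ before seeing the later columns of $A$, or even knowing their size. SE88 report that this allowed N. Gould to use their factorization in a code that assembles the matrix incrementally.

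This paper finds the best bound of the form $\|E\|_2\le c\|A\|_2$ that a method with this property can have. Let $q$ be the convolution of the probability densities $\operatorname{sech}\pi\omega$ and $1/(\pi(1+\omega^2))$. The answer is

$$c_*=\frac1{\sqrt2}\exp\Big(-\frac12\int_{-\infty}^{\infty}q(\omega)\log q(\omega)\,d\omega\Big). \tag{1.1}$$

We prove that $2.506<c_*<2.584$; a numerical evaluation, on which nothing below depends, gives $c_*\approx2.572$. The upper bound is a new sharp matrix inequality of Gerschgorin type. The lower bound holds for every method that works in a prescribed order, however much arithmetic it performs.

That the inequality holds with *some* constant follows from a standard argument in multilevel preconditioning, in which the columns are grouped by powers of two (see e.g. Dahmen and Kunoth [1992]). Our contribution is the exact constant and the matrices showing that no method can beat it. The proof averages over scales with an optimized weight and then uses a three lines inequality. Related ideas were applied to eigenvalue bounds for Schrödinger operators by Hundertmark, Kunstmann, Ried, and Vugalter [2023] and by Carvalho Corso and Ried [2024]. A different online factorization problem, in which the loss is logarithmic, is studied by Nikolov, Tang, and Ullman [2026].

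Section 2 defines the class of methods, and Section 3 reviews the strategy of SE88. Section 4 proves the upper and lower bounds, first for general matrices and then for negative semi-definite ones. Section 5 gives an inexpensive version of the optimal method, and Section 6 discusses the scope of the results.

We assume exact arithmetic. All unmarked norms are 2-norms; since $E$ is diagonal, $\|E\|$ equals the quantity $\|E\|_\infty$ used in SE88. We write $X\preceq Y$ if $Y-X$ is positive semi-definite, $\lambda_1(A)$ for the smallest eigenvalue of $A$, and $P_j$ for the orthogonal projection onto the first $j$ coordinates. Thus $\|AP_j\|$ is the norm of the first $j$ columns of $A$.

## 2. One-Pass Methods and Their Goals

Let $E=\operatorname{diag}(\delta_1,\dots,\delta_n)$ and $A_1=A$. Iteration $j$ of an unpivoted modified Cholesky factorization has the form

$$A_j=\begin{bmatrix}\alpha_j&a_j^T\\a_j&\hat A_j\end{bmatrix},\qquad A_{j+1}=\hat A_j-\frac{a_ja_j^T}{\alpha_j+\delta_j}. \tag{2.1}$$

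The pivot column $(\alpha_j,a_j)$ is determined by the first $j$ columns of $A$ and by $\delta_1,\dots,\delta_{j-1}$. As in Section 5.1 of SE88, we allow $A+E$ to be singular until we come to the final algorithm.

A *one-pass method* is any rule with the following two properties.

1. Each $\delta_j\ge0$ is a function of $n$, the first $j$ columns of $A$, and possibly some random numbers independent of $A$.
2. The matrix $A+E$ is always positive semi-definite.

A method with *look-ahead* $\ell$ may use the first $j+\ell$ columns in choosing $\delta_j$. An *informed* method may also use the diagonal of $A$ and the magnitudes of all its elements. Unless we say otherwise, a method has neither advantage. The unpivoted algorithms of Gill and Murray and of SE88 are informed methods with look-ahead at most 1.

The *ratio* of a method on $A\ne0$ is $\mathbb E\|E\|/\|A\|$, where $\mathbb E$ denotes expectation. One would prefer to divide by $|\lambda_1(A)|$, which gives the *relative maxadd* of SE88. That quantity cannot be bounded over all matrices. For
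$A=\begin{bmatrix}0&1\\1&t\end{bmatrix}$,
the number $\delta_1$ must be positive and cannot depend on $t$, while $\lambda_1(A)\to0$ as $t\to\infty$. The two measures agree whenever $-\lambda_1(A)=\|A\|$, and we will also determine the best relative maxadd on that class.

If $\|A\|$ were known, then $E=\|A\|I$ would have ratio 1. The difficulty is that the early columns may be much smaller than the later ones. The early $\delta_j$ must then be small, in case the whole matrix turns out to be small, and the later $\delta_j$ must pay for this caution.

## 3. The Gerschgorin Strategy of Schnabel and Eskow

The algorithm of SE88 has two phases. The first performs ordinary Cholesky iterations while the matrix still appears safely positive definite. Apart from small tolerances and a special final step, the second uses

$$\delta_j=\max\{0,\ \|a_j\|_1-\alpha_j,\ \delta_{j-1}\}. \tag{3.1}$$

We are concerned with the task of this second phase. By Theorem 5.1.2 of SE88 and the remarks after it, applying (3.1) to all of $A$ gives

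$$\|E\|\le\max\Big\{0,\ \max_i\Big(\sum_{k\ne i}|A_{ik}|-A_{ii}\Big)\Big\}\le\|A\|_\infty\le\sqrt n\,\|A\|. \tag{3.2}$$

Measured against $\|A\|_\infty$, therefore, ignorance of the later columns costs nothing.

Measured against $\|A\|$, the factor $\sqrt n$ really occurs. A symmetric Hadamard matrix of order $n\ge4$ has $\|A\|=\sqrt n$, while (3.1) gives $\delta_1\ge n-2$ for every choice of pivot. We want to know how much of this loss is due to the use of Gerschgorin bounds, and how much is due to working in one pass.

## 4. The Optimal Constant

Section 4.1 proves two complementary inequalities. The first gives the upper bound in Section 4.2. The second gives the examples in Section 4.3, from which Section 4.4 derives the lower bound. Section 4.5 applies both to negative semi-definite matrices.

### 4.1 Two inequalities

Integrals without limits are over the real line, and $*$ denotes convolution. Let $C(\omega)=1/(\pi(1+\omega^2))$. This is the Poisson kernel of the right half plane at the point 1, so

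$$C*\log(a^2+\omega^2)=\log\big((a+1)^2+\omega^2\big),\qquad a>0. \tag{4.1.1}$$

Let $p$ be either of the probability densities $\operatorname{sech}\pi\omega$ and $C$, and define

$$q=C*p,\qquad W=\exp(C*\log q),\qquad w=\frac pW,\qquad c(p)=\exp\Big(\frac12\int p\log w\Big). \tag{4.1.2}$$

The functions $q$, $W$, and $w$ are positive, even, and continuous.

If $p=C$, then $q=2/(\pi(4+\omega^2))$, and (4.1.1) gives

$$w=\frac{9+\omega^2}{2(1+\omega^2)},\qquad c(C)=\sqrt2. \tag{4.1.3}$$

Now let $p=\operatorname{sech}\pi\omega$. The quotient $C(\omega-t)/C(\omega)$ and its reciprocal are at most $2(1+t^2)$, so $q$ lies between two positive multiples of $C$. By (4.1.1), $W$ lies between two positive multiples of $1/(4+\omega^2)$. Hence $w$ is bounded and integrable, and $\log w=O(1+|\omega|)$.

Write $h(f)=-\int f\log f$ for the entropy of a density. Fubini's theorem gives $\int p\log W=\int q\log q$, so $2\log c(p)=h(q)-h(p)$. The substitution $\cos\theta=\operatorname{sech}\pi\omega$ gives
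$$h(p)=-\frac1\pi\int_{-\pi/2}^{\pi/2}\log\cos\theta\,d\theta=\log2.$$
Thus $c(p)$ is the constant $c_*$ in (1.1).

Concavity of entropy gives $h(q)\ge h(C)=\log4\pi$. In the other direction, Jensen's inequality, (4.1.1), and $\int\omega^2p=1/4$ give
$$h(q)\le-\int q\log C=\log\pi+\int p\log(4+\omega^2)\le\log(17\pi/4).$$
Therefore $2\pi\le c_*^2\le17\pi/8$, which is the enclosure stated in Section 1.

We use two standard facts about the Hardy space $H^2$ (see Garnett [1981], Chapter II). For $g\in L^2(0,\infty)$, let $G(z)=\int_0^\infty g(s)e^{-sz}ds$. First,

$$\int|G(i\omega)|^2d\omega=2\pi\|g\|^2,\qquad \log|G(1+i\omega)|\le\big(C*\log|G(i\,\cdot)|\big)(\omega). \tag{4.1.4}$$

Second, since $q$ and $C\log q$ are integrable, there is a $g$, whose transform is called an outer function, for which

$$|G(i\omega)|^2=q(\omega)\ \text{ a.e.},\qquad|G(1+i\omega)|^2=W(\omega). \tag{4.1.5}$$

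Both lemmas below hold for either choice of $p$.

**Lemma 4.1.1.** Let $M\in R^{n\times n}$, let $0<\sigma_1\le\dots\le\sigma_n$ satisfy $\|MP_j\|\le\sigma_j$ for all $j$, and let $D=\operatorname{diag}(\sigma_j)$. Then for every $y\ne0$,

$$\int p(\omega)\log\|MD^{-1+i\omega}y\|\,d\omega\le\log\big(c(p)\|y\|\big).$$

**Proof.** Take $g$ as in (4.1.5), so that $\|g\|^2=1/(2\pi)$, and extend it by zero to the negative axis. Let $y(t)$ be the vector with components $g(t-\log\sigma_j)y_j$. Its $j$th component vanishes unless $\sigma_j\le e^t$. Hence $\|My(t)\|\le e^t\|y(t)\|$, and

$$\int\|e^{-t}My(t)\|^2dt\le\int\|y(t)\|^2dt=\frac{\|y\|^2}{2\pi}.$$

The Fourier transform of $e^{-t}y(t)$ is
$$\int e^{i\omega t}e^{-t}y(t)\,dt=G(1-i\omega)\,D^{-1+i\omega}y.$$
Put $\varphi(\omega)=\|MD^{-1+i\omega}y\|^2$. Plancherel's theorem and (4.1.5) give $\int W\varphi\le\|y\|^2$. By Jensen's inequality,

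$$\int p\log\varphi-\int p\log w\le\log\int\frac{p\varphi}{w}=\log\int W\varphi\le\log\|y\|^2.$$

The result follows from the definition of $c(p)$. □

**Lemma 4.1.2.** Let $T$ be a convolution operator on $L^2(R)$ whose Fourier multiplier has squared modulus $w$. If $f\in L^2(R)$ and $f(u)=0$ for $u>t$, then

$$\|T(e^uf)\|\le e^t\|f\|.$$

**Proof.** Let $g(s)=f(t-s)$, and let $G$ be its transform. The Fourier transform of $e^uf(u)$ is $e^{t(1+i\omega)}G(1+i\omega)$, so

$$\|T(e^uf)\|^2=\frac{e^{2t}}{2\pi}\int p(\omega)\frac{|G(1+i\omega)|^2}{W(\omega)}\,d\omega.$$

Put $r(\omega)=|G(i\omega)|^2/q(\omega)$. By (4.1.4) and Jensen's inequality, the fraction in the integral is at most $\exp(C*\log r)\le C*r$. Finally,
$$\int p\,(C*r)=\int qr=2\pi\|f\|^2.\qquad\square$$

### 4.2 Using the norms of the leading columns to choose $E$

**Theorem 4.2.1.** Let $A\in R^{n\times n}$ be symmetric, let $\sigma_1\le\dots\le\sigma_n$ satisfy $\|AP_j\|\le\sigma_j$ for all $j$, and let $D=\operatorname{diag}(\sigma_j)$. Then

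$$-c_*D\preceq A\preceq c_*D. \tag{4.2.1}$$

In particular, the rule

$$\delta_j=c_*\|AP_j\| \tag{4.2.2}$$

is a deterministic one-pass method with $\|E\|\le c_*\|A\|$.

**Proof.** By increasing all the $\sigma_j$ slightly and passing to the limit, we may assume $\sigma_1>0$. For real $y\ne0$, let

$$F(z)=y^TD^{-1/2-z}AD^{-1/2+z}y.$$

This function is entire and is bounded on the strip $|\operatorname{Re}z|\le1/2$. For such a function, the three lines inequality of Hirschman [1953] states that

$$\log|F(0)|\le\frac12\int\operatorname{sech}(\pi\omega)\Big[\log|F(-\tfrac12+i\omega)|+\log|F(\tfrac12+i\omega)|\Big]d\omega.$$

Since $A$ is symmetric, $F$ is even, and the two terms contribute equally. Since $D^{-i\omega}$ is unitary,
$$|F(-\tfrac12+i\omega)|=|y^TD^{-i\omega}AD^{-1+i\omega}y|\le\|y\|\,\|AD^{-1+i\omega}y\|.$$
Lemma 4.1.1 now gives $|F(0)|\le c_*\|y\|^2$. Thus $\|D^{-1/2}AD^{-1/2}\|\le c_*$, which is (4.2.1). □

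Like (3.1), the rule (4.2.2) produces a non-decreasing sequence of additions. It also corresponds to an eigenvalue inclusion theorem, with the Gerschgorin radii replaced by spectral norms.

**Corollary 4.2.2.** Let $A$ be symmetric with off-diagonal part $A_0$. Every eigenvalue $\lambda$ of $A$ satisfies $|\lambda-A_{jj}|\le c_*\|A_0P_j\|$ for some $j$.

**Proof.** Otherwise, for small $\eta>0$, the numbers $\sigma_j=\|A_0P_j\|+\eta$ satisfy $|\lambda-A_{jj}|>c_*\sigma_j$ for all $j$. Then $D^{-1/2}(A-\lambda I)D^{-1/2}$ is the sum of a diagonal matrix whose diagonal elements exceed $c_*$ in magnitude and a matrix of norm at most $c_*$. It is therefore nonsingular, a contradiction. □

### 4.3 Matrices that approach the bound

We now construct matrices for which (4.2.1) is nearly an equality. Their scale increases slowly and geometrically from one column to the next.

**Lemma 4.3.1.** For each $\eta\in(0,1)$ there are an integer $m$, a symmetric $B\in R^{m\times m}$, and a vector $x\ne0$ such that $\|BP_j\|\le e^{j\eta}$ for $j=1,\dots,m$ and

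$$x^TBx\ge(c_*-\eta)e^{-\eta}\sum_{j=1}^me^{j\eta}x_j^2. \tag{4.3.1}$$

**Proof.** We build an analytic function, turn it into an integral operator, and discretize the operator. Throughout, $p=\operatorname{sech}\pi\omega$.

For $|a|<1/2$, let
$$p_a(t)=\frac{\cos\pi a\,\cosh\pi t}{\cosh^2\pi t-\sin^2\pi a}.$$
This probability density is the sum of the Poisson kernels for the two edges of the strip $|\operatorname{Re}z|<1/2$, and $p_0=p$. Since $\log w$ is continuous and grows at most linearly, the function
$$H(a+i\omega)=\tfrac12(p_a*\log w)(\omega)$$
is harmonic in the strip and tends to $\frac12\log w(\omega)$ as $a\to\pm\frac12$.

Let $K$ be the analytic function in the strip with $\log|K|=H$ and $K(0)>0$. By (4.1.2), $K(0)=c_*$. The functions $K(-z)$ and $\overline{K(\bar z)}$ have the same modulus as $K$ and the same value at 0, so both equal $K$. Jensen's inequality gives $|K(a+i\omega)|^2\le(p_a*w)(\omega)$, and hence

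$$\sup_{|a|<1/2}\int|K(a+i\omega)|^2d\omega\le\int w<\infty.$$

By the theorem of Paley and Wiener [1934] for a strip, an analytic function with this property has a unique representation
$$K(z)=\int k(s)e^{-sz}ds,\qquad e^{|s|/2}k(s)\in L^2(R).$$
The symmetries of $K$ make $k$ real and even. Also, $k$ is integrable and $\int k=K(0)=c_*$.

Let $\kappa(s)=e^{s/2}k(s)$. As $a\downarrow-\frac12$, the functions $e^{-as}k(s)$ converge to $\kappa$ in $L^2$. Their Fourier transforms $K(a+i\omega)$ therefore converge in $L^2$ to that of $\kappa$, which consequently has squared modulus $w$. So Lemma 4.1.2 applies to the operator

$$(\mathcal Bf)(u)=\big(\kappa*(e^vf)\big)(u)=\int e^{(u+v)/2}k(u-v)f(v)\,dv,$$

whose kernel is real and symmetric.

Let $I_j=[(j-1)\eta,j\eta)$, and let $\phi_j$ be the restriction of $e^{-u/2}$ to $I_j$, normalized in $L^2$. Define $B_{ij}=\langle\phi_i,\mathcal B\phi_j\rangle$ for $1\le i,j\le m$. The $\phi_j$ are orthonormal, and any combination of the first $j$ vanishes for $u>j\eta$. Lemma 4.1.2 therefore gives $\|BP_j\|\le e^{j\eta}$.

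Finally, put $S=m\eta$, and choose $x$ so that $\sum x_j\phi_j=e^{-u/2}$ on $[0,S)$. Then $x_j^2=\int_{I_j}e^{-u}du$, so $\sum e^{j\eta}x_j^2\le e^\eta S$. On the other hand,

$$x^TBx=\int_0^S\!\!\int_0^Sk(u-v)\,du\,dv=S\int_{-S}^{S}\Big(1-\frac{|s|}S\Big)k(s)\,ds.$$

The last integral tends to $c_*$ as $m\to\infty$. This proves (4.3.1) for large $m$. □

### 4.4 The lower bound for all one-pass methods

Lemma 4.3.1 shows that the constant in (4.2.2) cannot be reduced. To rule out other methods, we use the extension theorem of Krein [1947] (see also Davis, Kahan, and Weinberger [1982]):

> If $A$ is real symmetric and $1\le j\le n$, there is a real symmetric matrix with the same first $j$ columns as $A$ and with norm $\|AP_j\|$.

After $j$ columns, a method cannot distinguish $A$ from this extension. If its ratio is at most $c$, it must therefore keep $\mathbb E\delta_j\le c\|AP_j\|$. The next proof carries out this argument with matrices whose elements differ only in sign, so that being informed is of no help.

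**Theorem 4.4.1.** For each $\varepsilon>0$ there are $\beta>0$ and $n_0$ with the following property. For $n\ge n_0$, every informed, possibly randomized, one-pass method with look-ahead at most $\beta n$ has

$$\mathbb E\|E\|\ge(c_*-\varepsilon)\|A\|$$

for some symmetric $A\in R^{n\times n}$ with zero diagonal and off-diagonal elements $\pm1$.

**Proof.** Fix $\eta\in(0,1)$, and take $m$, $B$, and $x$ from Lemma 4.3.1. Put $M=-e^{-m\eta}B$, $s_j=e^{(j-m)\eta}$, and $Q=\sum s_jx_j^2$. Then

$$\|MP_j\|\le s_j\le1,\qquad x^TMx\le-(c_*-\eta)e^{-\eta}Q. \tag{4.4.1}$$

By Krein's theorem there are symmetric matrices $M^{(1)},\dots,M^{(m)}=M$ such that $M^{(j)}$ has the same first $j$ columns as $M$ and $\|M^{(j)}\|\le s_j$. All their elements lie in $[-1,1]$.

Let $n\ge m$ and $N=\lfloor n/m\rfloor$, and call the indices $(j-1)N+1,\dots,jN$ block $j$. Let $Z\in R^{n\times m}$ have the indicator vector of block $j$ as its $j$th column, so that $Z^TZ=NI$.

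For $a<b$, draw independent numbers $U_{ab}$ uniformly from $[-1,1]$. Using the same numbers for every $j$, define symmetric matrices $A^{(j)}$ with zero diagonal by

$$A^{(j)}_{ab}=\begin{cases}+1&\text{if }U_{ab}<(ZM^{(j)}Z^T)_{ab},\\-1&\text{otherwise.}\end{cases}$$

Then $A^{(j)}$ and $A^{(m)}$ have the same first $jN$ columns.

The off-diagonal part $V_j$ of $A^{(j)}-ZM^{(j)}Z^T$ has independent elements above the diagonal, with mean zero and magnitude at most 2. In $\operatorname{tr}V_j^4$, the term with indices $a,b,c,d$ has mean zero unless $a=c$ or $b=d$. Thus $\mathbb E\sum_j\operatorname{tr}V_j^4\le32mn^3$. We may therefore fix the $U_{ab}$ so that, for all $j$,

$$\|A^{(j)}-ZM^{(j)}Z^T\|\le r_n:=1+(32mn^3)^{1/4}. \tag{4.4.2}$$

In particular, $\|A^{(j)}\|\le Ns_j+r_n$.

Take $\beta=1/(2m)$, so that the look-ahead is at most $N$. Let $c$ be the largest ratio of the method on the $m$ matrices $A^{(j)}$; we may assume it is finite. Let $d_a$ be the expected value of $\delta_a$ on the input $A^{(m)}$.

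All the $A^{(j)}$ have the same diagonal and the same magnitudes. So if $a$ is in block $j<m$, then $\delta_a$ has the same distribution on $A^{(j+1)}$ as on $A^{(m)}$. It follows that

$$d_a\le c\,(Ne^\eta s_j+r_n)\qquad\text{for }a\text{ in block }j. \tag{4.4.3}$$

For $j=m$ the same bound follows from the ratio on $A^{(m)}$ itself.

The matrix $A^{(m)}+\operatorname{diag}(d_a)$ is an average of positive semi-definite matrices, so it is positive semi-definite. Evaluating its quadratic form at $Zx$, and using (4.4.2) and (4.4.3), gives

$$0\le N^2x^TMx+Nr_n\|x\|^2+cN\big(Ne^\eta Q+r_n\|x\|^2\big).$$

Let $\rho_n=r_n\|x\|^2/(NQ)$. This number does not depend on the method and tends to zero as $n\to\infty$. By (4.4.1),

$$c\ge\frac{(c_*-\eta)e^{-\eta}-\rho_n}{e^\eta+\rho_n}.$$

The theorem follows by choosing first $\eta$ small and then $n_0$ large. □

The theorem also covers any pivot order fixed in advance by the sparsity pattern, the diagonal, and the magnitudes, since these data are the same for all the $A^{(j)}$.

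**Corollary 4.4.2.** On the class of nonzero symmetric matrices with $-\lambda_1(A)=\|A\|$, the smallest bound on the expected relative maxadd that a one-pass method can guarantee for all $n$ is $c_*$.

**Proof.** The upper bound is Theorem 4.2.1. Conversely, for any nonzero symmetric $A$ of order $n$, the matrix $\operatorname{diag}(A,-\|A\|)$ is in the class. Its last diagonal element is unseen while $\delta_1,\dots,\delta_n$ are chosen. A method for the class thus gives a one-pass method for arbitrary $A$ with the same constant, and Theorem 4.4.1 applies. □

### 4.5 Negative semi-definite matrices

One of the three test families of SE88 consists of negative definite matrices. If a method need only handle negative semi-definite input, the strip in the preceding proofs is replaced by a half plane, and the constant becomes elementary.

**Theorem 4.5.1.** There is a deterministic one-pass method for negative semi-definite matrices with $\|E\|\le2|\lambda_1(A)|$. Every possibly randomized one-pass method for this class has ratio at least $(2-n^{-1/2})e^{-2/\sqrt n}$ on some negative semi-definite matrix of order $n$.

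**Proof.** Write $-A=LL^T$ by the Cholesky algorithm, using a zero column whenever a pivot is zero. The first $j$ columns of $A$ determine those of $L$. Set $\delta_j=2\|LP_j\|^2$, which is at most $2\|A\|$.

To see that $A+E\succeq0$, let $\eta>0$, $\sigma_j=\|LP_j\|+\eta$, and $D=\operatorname{diag}(\sigma_j)$. For unit vectors $v$ and $y$, put
$$F(z)=v^TD^{-z}LD^{z-1}y=\sum_{j\le i}v_iL_{ij}y_j\,\sigma_j^{-1}(\sigma_j/\sigma_i)^z.$$
This entire function is bounded for $\operatorname{Re}z\ge0$. The Poisson inequality and Lemma 4.1.1 with $p=C$ give
$$\log|F(1)|\le\int C(\omega)\log|F(i\omega)|\,d\omega\le\int C(\omega)\log\|LD^{-1+i\omega}y\|\,d\omega\le\log\sqrt2.$$
Hence $\|D^{-1}L\|^2\le2$, that is, $LL^T\preceq2D^2$. Letting $\eta\to0$ proves the first assertion.

For the second, define
$$(Tf)(u)=\frac1{\sqrt2}\Big(f(u)+2\int_{-\infty}^ue^{-(u-v)}f(v)\,dv\Big).$$
Its multiplier is $(3+i\omega)/(\sqrt2(1+i\omega))$, whose squared modulus is the function $w$ of (4.1.3).

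Put $\eta=n^{-1/2}$ and $S=n\eta$. Let $\phi_j$ and $\psi_j$ be the normalized restrictions of $1$ and $e^{-u}$ to $[(j-1)\eta,j\eta)$, and now let $L_{ij}=\langle\psi_i,T(e^u\phi_j)\rangle$. This matrix is lower triangular with positive diagonal, and Lemma 4.1.2 gives $\|LP_j\|\le e^{j\eta}$.

Choose $y$ and $x$ so that $\sum y_j\phi_j=1$ and $\sum x_j\psi_j=e^{-u}$ on $[0,S)$. Then $\|y\|^2=S$ and $\sum e^{2j\eta}x_j^2\le e^{2\eta}S$. Moreover,
$$x^TLy=\frac1{\sqrt2}\int_0^S(2-e^{-2u})\,du\ge\frac{2S-\frac12}{\sqrt2},$$
so the Cauchy–Schwarz inequality gives $\|L^Tx\|^2\ge2S-1$.

The matrix $-LP_jL^T$ is negative semi-definite, has norm at most $e^{2j\eta}$, and has the same first $j$ columns as $-LL^T$. Let $c$ be the largest ratio of a method on these $n$ matrices. On the input $-LL^T$ it must have $\mathbb E\delta_j\le ce^{2j\eta}$. Therefore
$$2S-1\le\|L^Tx\|^2\le\sum_j x_j^2\,\mathbb E\delta_j\le ce^{2\eta}S,$$
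which is the stated bound. □

## 5. An Algorithm That Nearly Attains the Bound

Evaluating (4.2.2) at every iteration is expensive. Theorem 4.2.1 only requires upper bounds on the norms, however, so one estimate can serve for a whole panel of $b$ columns.

We obtain the estimates by the Lanczos method with a starting vector uniform on the sphere. Kuczyński and Woźniakowski [1992] bound its failure probability for a positive semi-definite matrix of order $n$. After $t$ steps, the largest Ritz value is less than $1-\varepsilon$ times the largest eigenvalue with probability at most $1.648\sqrt n\,e^{-\sqrt\varepsilon(2t-1)}$. We apply this to $P_kA^2P_k$, without forming the product. In $O(\varepsilon^{-1/2}n^2\log n)$ operations on the first $k$ columns, we get a number $\theta$ such that

$$0\le\theta\le\|AP_k\|^2,\qquad\Pr\big[\theta<(1-\varepsilon)\|AP_k\|^2\big]\le n^{-4}. \tag{5.1}$$

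The algorithm includes a safeguard, in the manner of Gill and Murray, so that it completes even when an estimate is poor.

**Algorithm 5.1 -- Modified Cholesky Factorization by Panels**

```
Given symmetric A with nonzero first column, panel width b, and 0 < ε ≤ 1/2

c := (1+ε) c_* + ε ;  ν := 0
For each successive panel of at most b columns, ending at column k, do
    (* these two lines use the original columns of A *)
    compute θ satisfying (5.1)
    ν := max{ ν, sqrt(θ), largest 2-norm of a column in the panel }
    For each j in the panel do
        δ_j := max{ cν,  -α_j + max{ ||a_j||² / (2cν), εν } }
        perform iteration j of the factorization, as in (2.1)
```

**Theorem 5.2.** Algorithm 5.1 has look-ahead $b-1$ and always produces a positive definite $A+E$. It costs $O(\lceil n/b\rceil\varepsilon^{-1/2}n^2\log n)$ operations beyond the standard Cholesky factorization. With probability at least $1-n^{-3}$,

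$$\|E\|\le c\|A\|\qquad\text{and}\qquad\frac\varepsilon cE\preceq A+E\preceq2E. \tag{5.2}$$

Furthermore, $\mathbb E\|E\|\le c(1+4/n)\|A\|$.

**Proof.** Let $\nu_j$ be the value of $\nu$ at iteration $j$. Always $0<\nu_1\le\dots\le\nu_n\le\|A\|$, and the $j$th pivot is at least $\varepsilon\nu_j$. Hence $A+E$ is positive definite. The cost is that of the estimates (5.1), plus $O(n^2)$.

With probability at least $1-n^{-3}$, all the estimates succeed. Since $(1-\varepsilon)(1+\varepsilon)^2\ge1$, we then have $\|AP_j\|\le(1+\varepsilon)\nu_j$ for every $j$. We show by induction that in this case $\delta_j=c\nu_j$.

Suppose this holds before iteration $j$. Let $\tilde A$ be Krein's extension of the first $j$ columns of $A$, and let $\tilde D=\operatorname{diag}(\nu_1,\dots,\nu_j,\nu_j,\dots,\nu_j)$. Theorem 4.2.1 gives

$$\varepsilon\tilde D\preceq\tilde A+c\tilde D\preceq2c\tilde D. \tag{5.3}$$

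Let $X$ be the Schur complement of the leading block of order $j-1$ in $\tilde A+c\tilde D$. Its first column is $(\alpha_j+c\nu_j,\ a_j)$, and (5.3) implies $\varepsilon\nu_jI\preceq X\preceq2c\nu_jI$. In particular $X^2\preceq2c\nu_jX$. Reading off leading elements gives
$$\alpha_j+c\nu_j\ge\varepsilon\nu_j,\qquad\|a_j\|^2\le2c\nu_j(\alpha_j+c\nu_j).$$
So the safeguard is inactive and $\delta_j=c\nu_j$. The case $j=n$ of (5.3) now gives (5.2).

Whether or not the estimates succeed, the matrix subtracted at iteration $i$ has norm at most $2c\nu_i$, and column $j$ of $A$ has norm at most $\nu_j$. Hence $\|(\alpha_j,a_j)\|\le2cn\nu_j$, and so $\delta_j\le4cn^2\|A\|$. The event of failure thus contributes at most $4c\|A\|/n$ to the expectation. □

With $b=\lceil n/\log n\rceil$ and $\varepsilon$ fixed, the extra cost is $O(n^2\log^2n)$ and the look-ahead is $o(n)$. By Theorem 4.4.1, no method with this look-ahead has a limiting ratio below $c_*$, at any cost.

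As an illustration, take the symmetric Sylvester–Hadamard matrix of order 1024, for which $\lambda_1(A)=-32$. The rule (3.1) adds at least 1022 at its first iteration. Every $\|AP_j\|$ equals 32, so the rule (4.2.2) gives $\|E\|=32c_*<83$.

## 6. Summary and Conclusions

Measured against the spectral norm, the Gerschgorin strategy loses a factor of about $\sqrt n$ in the worst case. The part of this loss that is forced by working in one pass, in a prescribed order, is exactly $c_*\approx2.572$. Randomization, knowledge of all the magnitudes, and look-ahead $o(n)$ do not lower it. For negative semi-definite matrices, without look-ahead or advance information, the corresponding constant is 2.

These results concern the second phase of the SE88 algorithm, and our rules by themselves perturb positive definite matrices. They can be placed after the first phase, which restores $E=0$ on safely positive definite input. The upper bounds then refer to the norm of the submatrix left by that phase, which may exceed $\|A\|$. The lower bounds hold whether or not a method preserves positive definite matrices.

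The comparison with SE88 is between worst cases, and we have made no computational tests. On small or nearly diagonal matrices, (3.1) will often add less than (4.2.2). Algorithm 5.1 must also keep the original columns, and its extra cost is slightly more than $O(n^2)$. We do not know the best constant when the pivots may be chosen adaptively from the columns already seen.
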